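# Aligned Data Give a Short Proof of Decomposition Learning for Faithful Sequential Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Schilling and Mortensen showed that, under three faithfulness conditions, a series of sequential transductions with known finite-state structures can be strongly identified in the limit from data about its composition. We give a simpler proof that works directly on aligned examples. It needs no auxiliary transducer learner, no inversion of transductions, and no separate algorithm for two factors. The resulting learner runs in polynomial time for any number of factors. We also show that one hypothesis must be understood in the sense in which the original proof uses it, since the theorem is false under the literal reading.

**Keywords:** decomposition learning, sequential transductions, faithfulness, alignments, characteristic samples

## 1. Introduction

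A phonological grammar applies several rules in succession, but pairs of underlying and surface forms show only their combined effect. Learners such as OSTIA (Oncina et al., 1993) recover that effect as a single transducer, and Jardine et al. (2014) do so in linear time when its structure is known. Recovering the rules themselves is *decomposition learning*, which Hua and Jardine (2021) studied for two strictly local functions.

Schilling and Mortensen (2026), henceforth SM, treat series of any length. Their main result is that a series of total sequential transductions with given structures is strongly identifiable in the limit under three faithfulness conditions, and efficiently so when it has two members. Their proof first learns the composition with an external learner such as OSTIA. It then alternates between *peeling* off the right-hand factor (their Theorem 8) and composing with that factor's inverse (their Appendix A). Because inversion can enlarge the machines exponentially, efficiency for two factors takes a second algorithm. That algorithm rests on a *pulling* theorem and a strengthened witnessing lemma (their Theorem 9 and Lemma 7).

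We prove the result (Theorem 7) without constructing the composition at all. Write each example as a row of input characters, each aligned with the output it causes. Faithfulness says that once a rule changes a character, later rules leave the result alone. Hence a rule can be removed *from the data*: wherever it acts, replace the input character by the output already written beneath it. This observation (Lemma 6) does the work of both the inversion and the strengthened witnessing lemma. Alignments can be read straight off the sample, so the external learner is unnecessary too. The proof uses no outside theorem. It yields SM's peeling and pulling theorems as corollaries and extends polynomial running time to all series.

The conditions, the order in which factors are recovered, and the rule for choosing an output are SM's, and our check of that rule uses each condition for the purpose they gave it. Reading the outputs of a known structure from differences along prefixes follows Jardine et al. (2014). Aligned underlying and surface strings are familiar from Koskenniemi (1983), and applying each learned rule to the training data is familiar from Brill (1995). Our contribution is that an exact update of the alignments replaces the operations on transducers.

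One qualification is needed. SM's notation lets a witness for a transition lie at a different state from that transition, whereas their proof needs the same state. We require the same state. Without this requirement the decomposition is not unique, so no proof is possible.

Sections 2 to 4 fix the definitions, and Section 5 contains the whole proof of identification. Section 6 treats efficiency and pulling, Section 7 justifies the qualification, and Section 8 concludes.

## 2. Preliminaries

Fix a finite alphabet $\Sigma$, and let $\lambda$ be the empty string. We write $u\preceq w$ when $u$ is a prefix of $w$, and $\mathrm{pre}(L)$ for the set of prefixes of strings in $L$. A transduction is a partial function $\Sigma^*\to\Sigma^*$, and $f|_L$ is the restriction of $f$ to $L$. We abbreviate $f_i\circ\cdots\circ f_j$ to $f_{i:j}$, which is the identity $\mathtt{id}$ if $j<i$.

A *sample* of $F$ is a finite set $S$ of pairs $(x,F(x))$. Its size is $\|S\|=\sum_{(x,y)\in S}(1+|x|+|y|)$. A learner *strongly identifies* a series $f_1,\dots,f_n$ *in the limit* if there is a sample $C$ of $f_{1:n}$ such that it returns that series on every sample of $f_{1:n}$ containing $C$ (cf. Gold, 1967). Such a $C$ is called *characteristic*.

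## 3. Sequential Transductions and their Alignments

Suppose that $f(\lambda)=\lambda$, that $\mathrm{dom}(f)$ is prefix-closed, and that $f(u)\preceq f(uv)$ for all $uv\in\mathrm{dom}(f)$. The *tail* $f_u$ is defined by $f(uv)=f(u)f_u(v)$ on those $v$ with $uv\in\mathrm{dom}(f)$. Equality of tails is a right congruence $\sim_f$, the *structure* of $f$. We call $f$ *sequential* (in SM, *initial-empty sequential*) if $\sim_f$ has finite index. All transductions below are sequential. Expanding $f(g(uv))$ gives

$$(f\circ g)_u=f_{g(u)}\circ g_u. \tag{1}$$

A structure is given as a deterministic automaton whose states are the classes $[u]$. A *transition* of $g$ is a pair $([u],\sigma)$ with $\sigma\in\Sigma$. Its output is $g_u(\sigma)$, and it is a *change* if that output differs from $\sigma$. For total $g$, the structure and these outputs make up the canonical transducer of $g$.

Alignments record the outputs along one input.

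**Definition 1 (alignment)** *For $x\in\mathrm{dom}(f)$, the alignment $A_f(x)$ is the list of columns $\sigma{:}f_u(\sigma)$, one for each prefix $u\sigma\preceq x$, in order. A column $\sigma{:}z$ has top $\sigma$ and bottom $z$, and is a* copy *if $z=\sigma$. In any given structure, the column of $u\sigma$* falls on *the transition $([u],\sigma)$.*

Note that $A_f(x)$ can be computed from the values of $f$ on the prefixes of $x$.

**Example 1** Adapting SM's example, let $g$ insert a between s and z, and let $f$ turn z into s after t. Then
$$A_{f\circ g}(\text{ztzsz})=\text{z:z}\quad\text{t:t}\quad\text{z:s}\quad\text{s:s}\quad\text{z:az}.$$

## 4. Faithfulness Conditions on the Target Series

The first of SM's conditions forbids $f$ to alter material that $g$ has changed.

**Definition 2 (feeding-faithfulness)** *$f$ is* faithful to $w$ after $u$ *if $uw\in\mathrm{dom}(f)$ and the last $|w|$ columns of $A_f(uw)$ are copies. It is* feeding-faithful *to $g$ if it is faithful to $g_v(\sigma)$ after $g(v)$ whenever $v\sigma\in\mathrm{dom}(f\circ g)$ and $g_v(\sigma)\ne\sigma$.*

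Concatenating the copies and using Equation 1, we have

$$f\text{ is faithful to }g_v(\sigma)\text{ after }g(v)\ \Longrightarrow\ (f\circ g)_v(\sigma)=g_v(\sigma). \tag{2}$$

The other two conditions concern the language $L$ of inputs that $g$ receives.

**Definition 3 (witnessing)** *Let $g$ be total and $L$ prefix-closed. An* occurrence *in $L$ of a transition $(q,\sigma)$ of $g$ is a string $v\sigma\in L$ with $v\in q$. It is a* witness *if $f$ is faithful to $g_v(\sigma)$ after $g(v)$. We say that $f$* transition-witnesses $g$ on $L$ *if every transition that occurs in $L$ has a witness, and that $g$ is* change-witnessed by $L$ *if every change of $g$ occurs in $L$.*

The target class imposes all three conditions on every factor.

**Definition 4 (faithful series)** *Let $f_1,\dots,f_n$ be total, and put $L_i=\mathrm{pre}(\mathrm{img}(f_{i+1:n}))$. The series is* faithful *if, for every $i$:*

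- *$f_{1:i-1}$ is feeding-faithful to $f_i$;*
- *$f_{1:i-1}$ transition-witnesses $f_i$ on $L_i$;*
- *$f_i$ is change-witnessed by $L_i$.*

With witnesses understood as explained in Section 7, this covers the class of SM's Algorithm 1. They state transition-witnessing for the restriction of $f_i$ to the image, which is sequential only if that image is prefix-closed, and then $L_i$ is the image itself. Definition 4 also covers the class of their Algorithm 2. For $n=2$, three of our six requirements are trivial because $L_2=\Sigma^*$ and $f_{1:0}=\mathtt{id}$, and their hypotheses give the other three.

## 5. Inferring a Series of Transductions from Aligned Data

Given a set $\mathcal A$ of alignments and a structure $\sim$, let $\mathtt{peel}(\mathcal A,\sim)$ be the transducer on $\sim$ with the following outputs. For each transition $(q,\sigma)$, collect the set $Z$ of bottoms of the columns that fall on it. If $Z=\{z\}$, the output is $z$. Otherwise it is $\sigma$.

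One witness per transition is enough for this rule to find the right-hand factor.

**Lemma 5 (one witness suffices)** *Let $g$ be total and change-witnessed by a prefix-closed $L$, and let $f$ be feeding-faithful to $g$. Suppose that $Y\subseteq L\cap\mathrm{dom}(f\circ g)$ and that $\mathrm{pre}(Y)$ contains a witness for every transition that occurs in $L$. Then*
$$\mathtt{peel}(\{A_{f\circ g}(y)\mid y\in Y\},\sim_g)=g.$$

**Proof** Let $(q,\sigma)$ have output $t$ in $g$. If it does not occur in $L$, then $Z$ is empty, and $t=\sigma$ by change-witnessing. If it does occur, its witness puts $t$ in $Z$ by Equation 2. A second string can then belong to $Z$ only if $t=\sigma$, since feeding-faithfulness and Equation 2 make a change appear unaltered in every column that falls on it. Thus the rule always chooses $t$. ■

We next remove that factor from the data. To *split* a column $\sigma{:}\tau_1\cdots\tau_k$ is to replace it by the copies $\tau_1{:}\tau_1,\dots,\tau_k{:}\tau_k$. When $k=0$, the column disappears.

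**Lemma 6 (splitting)** *Let $f$ be feeding-faithful to $g$, and let $x\in\mathrm{dom}(f\circ g)$. In $A_{f\circ g}(x)$, split the column of every prefix $u\sigma$ with $g_u(\sigma)\neq\sigma$. The result is $A_f(g(x))$.*

**Proof** Cut $A_f(g(x))$ into consecutive blocks, one for each $u\sigma\preceq x$, so that the tops of the block spell $g_u(\sigma)$. By Equation 1 its bottoms spell $z=(f\circ g)_u(\sigma)$. If $g_u(\sigma)=\sigma$, the block is the single column $\sigma{:}z$. Otherwise it consists of copies by feeding-faithfulness, so it is the split of $\sigma{:}z$. ■

The learner alternates these two steps.

> **Algorithm 1:** Inferring a faithful series from a sample of its composition.
>
> **Data:** a sample $S$ and the structures $\sim_1,\dots,\sim_n$ of the factors
>
> $X\leftarrow$ the strings all of whose prefixes are inputs in $S$;
> $\mathcal A\leftarrow$ the alignments of the strings in $X$, read off $S$;
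> **for** $i\leftarrow n,\dots,1$ **do**
> &emsp; $\hat f_i\leftarrow\mathtt{peel}(\mathcal A,\sim_i)$;
> &emsp; simultaneously split all columns in $\mathcal A$ that fall on changes of $\hat f_i$;
> **return** $\hat f_1,\dots,\hat f_n$

**Theorem 7 (decomposition learning)** *Given the structures, Algorithm 1 strongly identifies every faithful series in the limit.*

**Proof** For each $i$ and each transition of $f_i$ that occurs in $L_i$, choose a witness, and then an input $x$ such that this witness is a prefix of $f_{i+1:n}(x)$. Let $C$ be the sample of $f_{1:n}$ on all prefixes of these finitely many inputs. If $S\supseteq C$, then $X$ contains every chosen input.

Suppose that round $i$ begins with
$$\mathcal A=\{A_{f_{1:i}}(y)\mid y\in f_{i+1:n}(X)\},$$
as round $n$ does. Lemma 5, with $f=f_{1:i-1}$, $g=f_i$, $L=L_i$ and $Y=f_{i+1:n}(X)$, gives $\hat f_i=f_i$. By Lemma 6, the round then ends with the displayed equality holding for $i-1$. The theorem follows by induction. ■

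In particular, decompositions are unique. Two faithful series with the same structures and composition must both be the answer on the union of their characteristic samples.

**Example 2** Start from the single alignment in Example 1. In the structure of $g$, the columns z:z and z:s fall on the same transition and disagree, so the only change found is z:az. Splitting it gives
$$\text{z:z}\quad\text{t:t}\quad\text{z:s}\quad\text{s:s}\quad\text{a:a}\quad\text{z:z}.$$
In the structure of $f$, the column z:s is alone on its transition, and the next round recovers $f$.

SM's Theorem 8 is the case of Lemma 5 in which all the data are present and $L=\mathrm{img}(h)$ for a third transduction $h$.

**Corollary 8 (peeling)** *Let $g$ be total and change-witnessed by a prefix-closed $L$. Let $f$ be feeding-faithful to $g$ and transition-witness $g$ on $L$, and put $F=(f\circ g)|_L$. Then*
$$g_u(\sigma)=\begin{cases}z&\text{if }\{F_v(\sigma)\mid v\sim_g u,\ v\sigma\in\mathrm{dom}(F)\}=\{z\},\\ \sigma&\text{if this set is not a singleton.}\end{cases}$$

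**Proof** Apply Lemma 5 to $Y=\mathrm{dom}(F)$, which is prefix-closed and contains every witness. ■

Here $f$ and $h$ may be partial. Neither lemma uses finiteness of the structures.

## 6. Efficiently Inferring Any Number of Transductions

Splitting does not enlarge the data, so Algorithm 1 is already efficient.

**Proposition 9 (time and data)** *On every sample, Algorithm 1 runs in time polynomial in $\|S\|$ and the total size of the structures, with degree independent of $n$. For each fixed $n$, every faithful series has a characteristic sample of size polynomial in the size of its transducers.*

**Proof** The initial alignments are found by comparing prefixes. Give a column $\sigma{:}z$ the weight $\max(1,|z|)$. The total weight starts at no more than $\|S\|$, and splitting never increases it. Each of the $n$ rounds therefore makes a bounded number of passes over one structure and over data of size $O(\|S\|)$.

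For the second claim, let $N$ be the product of the factors' numbers of states, and let $m\geq1$ bound the lengths of their transition outputs. Truncate each input chosen in Theorem 7 to the prefix $u\gamma$ such that the witness's last character is produced while $\gamma$ is read. By Equation 1, whether this step produces a witness for the given transition depends only on $\gamma$ and on the tuple of states that the $n$ factors have reached on input $u$. Removing loops of this tuple, we may assume $|u|<N$. Then $C$ has at most $N+1$ pairs per transition, with inputs of length at most $N$ and outputs of length at most $Nm^n$. ■

For every fixed $n$, this is identification in polynomial time and data (de la Higuera, 1997).

The learner has no need for SM's Theorem 9, but that theorem follows at once from splitting.

**Corollary 10 (pulling)** *Let $f$ be total, feeding-faithful to $g$, and change-witnessed by $\mathrm{pre}(\mathrm{img}(g))$. If some $v$ satisfies $g(v)\sim_f u$ and $g_v(\sigma)=\sigma$, then $f_u(\sigma)=(f\circ g)_v(\sigma)$. If none does, then $f_u(\sigma)=\sigma$.*

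**Proof** The first claim is Equation 1. For the second, suppose $f_u(\sigma)\ne\sigma$. By change-witnessing, some $A_f(g(x))$ has a column that falls on $([u],\sigma)$ and is not a copy. Splitting creates only copies, so by Lemma 6 this is the unsplit column of some $v\sigma\preceq x$. This $v$ satisfies $g_v(\sigma)=\sigma$ and $g(v)\sim_f u$. ■

The composition may also be supplied as a transducer. Evaluating it on all strings of length at most $N$ then gives a characteristic sample. For two factors, SM's polynomial-time factorization is recovered by applying Corollary 8 with $L=\Sigma^*$ and then Corollary 10. Both formulas depend on $v$ only through the states of at most three known automata, so a search of their product evaluates them.

## 7. An Analysis of Transition-Witnessing

SM assume that $f$ transition-witnesses the restriction $G=g|_{\mathrm{img}(h)}$. Taken literally, their definition supplies, for each $u\sigma\in\mathrm{img}(h)$, a string $v\sim_G u$ such that $f$ is faithful to $g_v(\sigma)$ after $g(v)$. In case 2(a) of their Theorem 8, the proof applies to this string an assumption that covers only strings $\sim_g$-congruent to $u$. Definition 3 asks for exactly what that step needs.

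The two readings agree when $\mathrm{img}(h)=\Sigma^*$, so SM's two-factor result is unaffected. In general, however, restriction can make different states indistinguishable.

**Proposition 11 (failure of the literal reading)** *Under the literal reading, two different series with the same structures and the same composition satisfy the hypotheses of SM's Algorithm 1.*

**Proof** Let $\Sigma=\{a,b\}$, and let $h$ delete each $b$ that has an $a$ anywhere before it. Its image is the prefix-closed language $L=b^*a^*$. Consider the following automaton, with initial state $0$.

| state | on $a$ | on $b$ |
|:-:|:-:|:-:|
| 0 | 2 | 1 |
| 1 | 2 | 1 |
| 2 | 0 | 1 |

Let $D$ delete $b$ at state $0$. Let $E$ do the same and also delete $a$ at state $2$. All other transitions copy. In both machines the inputs $b$ and $ab$ separate the states, so ${\sim_D}={\sim_E}$. We have
$$D(b^ja^k)=b^{\max(j-1,0)}a^k,\qquad E(b^ja^k)=b^{\max(j-1,0)}a^{\lceil k/2\rceil}.$$
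Thus $D$ and $E$ map $L$ onto $L$ and commute there, and the series $(E,D,h)$ and $(D,E,h)$ have the same composition.

Feeding-faithfulness holds because every change is a deletion. Change-witnessing is trivial for $h$, and holds for $D$ and $E$ because $b,aa\in L$. Transition-witnessing is trivial for $i=1$. For $i=3$, any occurrence of the deleting transition of $h$ is a witness, and its three copying transitions have the witnesses $a$, $aaa$ and $bbb$.

For $i=2$ and $u\sigma\in L$, we may take $v=u$ except in two situations. If $u\sigma=bb$, take $v=bb$, which has the same tail as $b$ under both $D|_L$ and $E|_L$. If the series is $(E,D,h)$ and $u$ contains an odd number of $a$'s, take $v=aa$. The tails of $D|_L$ after $u$ and after $aa$ are both the identity on $a^*$, and $E$ copies $a$ after $D(aa)=aa$. ■

The same example refutes the literal form of SM's Theorem 8, since $g=D$ and $g=E$ give the same $F$ and the same $\sim_g$. Definition 4 excludes $(E,D,h)$, because the transition of $D$ on $a$ at state $2$ occurs but has no witness.

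## 8. Conclusion

Decomposition learning of faithful series rests on two facts about alignments: one witness per transition determines the first rule to apply, and splitting its changes leaves the alignments of the remaining rules. These facts give identification, uniqueness, and polynomial running time. Our bound on the size of a characteristic sample is still exponential in the number of rules, and we do not know whether that dependence is necessary.
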